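# A Short Convergence Proof for Differentially Private Zeroth-Order Vertical Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** DPZV, due to Zhang, Chen, Han, Liu and Brinton, trains a vertically partitioned model by sending each device one clipped and noised finite difference. Its $O(\sqrt{d_*/T})$ convergence guarantee was derived through a smoothed objective, conditioning on clipping events, and a Lyapunov function for the delays. We give a three-step argument that needs none of these. The guarantee cannot be proved exactly as printed: we construct a counterexample for every fixed clipping threshold $C$. Our theorem holds under the same assumptions, for every $C>0$, and replaces the faulty clipping term by an exponentially small error floor. At the step size of the original proof, it gives the printed bound in full for $\ell$-Lipschitz losses once $C\gtrsim\ell\min\{\sqrt{d_*},\sqrt{\log(e+T/d_*)}\}$. Among thresholds $C\ge\ell$, this condition is necessary in the worst case, up to a constant factor.

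## I. Introduction

In vertical federated learning (VFL), several devices store different features of the same records, and a server stores the labels. Gradients returned by the server can reveal those labels. DPZV [1] limits this leakage by returning a single number: a zeroth-order (ZO) estimate of a directional derivative, clipped per sample and perturbed for differential privacy (DP).

### A. Analyzing Zeroth-Order VFL

The main result of [1], Theorem V.4, bounds the average squared gradient norm of DPZV. Its proof treats each source of error separately. Finite differences are handled by smoothing, clipping by conditioning, and delays by a Lyapunov function with one weight per unit of delay. This takes five lemmas and a long appendix, and raises a question:

> ***Can finite differences, clipping and delay be controlled by one estimate?***

They can, if we study the transmitted scalar. Up to centered noise, it is close in mean square to the true directional derivative, and the triangle inequality adds the three errors.

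### B. Summary of Contributions

- We prove convergence of DPZV in three short steps, using the descent inequality for smooth functions and elementary second-moment estimates. No lemma of [1] is used. One of its two step-size conditions and its condition on $C$ are dropped (Sec. V).
- We show that the printed statement is false, so it must be corrected. Its clipping term tends to zero with $T$, whereas clipping at a fixed threshold can leave a permanent bias (Sec. VI).
- We recover the printed bound, even without its clipping term, under a condition on $C$ of optimal order (Corollary 3 and Sec. VI).

## II. Related Work

### A. Vertical Federated Learning

The asynchronous model and the Lyapunov function used in [1] appear in VAFL [2]. Zeroth-order VFL methods were analyzed in [3], [4]. VAFL does not assume bounded gradients. DPZV does, but [1] uses this only to bound the probability of clipping. With bounded gradients, staleness can be bounded directly by the lengths of the last few steps. We borrow this classical idea from delayed stochastic optimization [5]. We know of no proof for DPZV other than the one in [1].

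### B. Zeroth-Order Optimization and Clipping

Analysis through a smoothed objective is standard [6], [7]. The closest precursor of our argument is DPZero [8], which clips and perturbs the scalar finite difference and compares it with a directional derivative by Taylor's formula. We use the same comparison. DPZero is centralized and full-batch, and its analysis conditions on the absence of clipping. Liu et al. [9] bound the clipping error of a vector estimator in mean square, with a factor of the dimension. Our last step is a scalar form of the descent argument for biased gradients [10].

Clipping bias is well known for first-order methods [11], [12]. Gollapudi, Bertino and Oh [13] describe ZO clipping as a reweighting of the samples. Our counterexample carries the two-point noise construction of [12] over to random directions. A Huber function is used for a similar purpose in [14].

## III. Preliminaries

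### A. System Model

Party $0$ is the server and parties $1,\dots,M$ are devices. Party $m$ owns the block $w_m\in\mathbb R^{d_m}$ of the parameter $w$. Put $d=\sum_m d_m$ and $d_*=\max_m d_m$. The objective is
$$F(w)=\frac1D\sum_{i=1}^D f_i(w),$$
where $f_i$ is the loss on record $i$. We write $\nabla_m$ for the gradient in block $m$, and identify a vector in one block with its extension by zeros.

### B. Clipping and Random Directions

The map $\operatorname{clip}_C$ may be either $x\mapsto\min\{x,C\}$, as written in [1], or the projection onto $[-C,C]$. Both satisfy
$$|\operatorname{clip}_C(x)|\le|x|,\qquad |\operatorname{clip}_C(x)-x'|\le|x-x'|+(|x'|-C)_+. \tag{1}$$

Let $u$ be uniform on the sphere of radius $\sqrt{d_m}$ in $\mathbb R^{d_m}$, and let $U_m$ be its first coordinate. With $\ell$ the Lipschitz constant of the losses, define $\theta\ge0$ by
$$\theta^2=\max_m\ \mathbb E\,(|U_m|-C/\ell)_+^2 .$$
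For a fixed vector $a$, the variable $\langle a,u\rangle$ has the law of $\|a\|U_m$, and $\mathbb EU_m^2=1$. Hence
$$\mathbb E\langle a,u\rangle^2=\|a\|^2, \tag{2}$$
$$\mathbb E\,(|\langle a,u\rangle|-C)_+^2\le\theta^2\|a\|^2\qquad\text{if }\|a\|\le\ell. \tag{3}$$
Also $\theta<1$ for every $C>0$. The following standard estimates are needed only to evaluate the final bound.

**Lemma 1.** *We have $\theta^2\le4e^{-C^2/(2\ell^2)}$. Moreover, $\theta\le\frac12$ if $C\ge\ell$, and $\theta=0$ if $C\ge\ell\sqrt{d_*}$.*

*Proof.* Write $U=U_m$ and $c=C/\ell$. Take $R\ge0$ independent of $U$ with $d_mR^2\sim\chi^2_{d_m}$. Then $RU$ is standard normal, and $\mathbb ER^{2j}\ge1$ by Jensen's inequality. So the even moments of the symmetric variable $U$ are at most the Gaussian ones. In particular, $\mathbb EU^4\le3$ and $\mathbb Ee^{xU}\le e^{x^2/2}$. Chernoff's bound gives
$$\mathbb E(|U|-c)_+^2=\int_0^\infty2x\,\mathbb P(|U|>c+x)\,dx\le\int_0^\infty4x\,e^{-(c^2+x^2)/2}\,dx=4e^{-c^2/2}.$$
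The other two claims follow from $(|U|-1)_+\le U^2/4$ and $|U|\le\sqrt{d_*}$. ∎

## IV. The DPZV Update

We use the model analyzed in [1]. Round $t$ proceeds in the following order.

1. A set $S_t$ of active parties is drawn. In Algorithm 1 of [1] it consists of the server and one device.
2. Each $m\in S_t$ gets a fresh uniform batch $I$ of $B$ records, with or without replacement. Parties may share a batch.
3. For each $i\in I$, the cached embeddings determine a stale point $\tilde w_i$. Each of its blocks comes from $w^t$ or from an earlier iterate.
4. For each $m\in S_t$, a direction $u$ as in Sec. III-B and a noise $z\sim\mathcal N(0,\sigma_{dp}^2)$ are drawn, independently of each other and of everything so far. Then
$$\delta_i=\frac{f_i(\tilde w_i+\lambda u)-f_i(\tilde w_i-\lambda u)}{2\lambda},\qquad \Delta=\frac1B\sum_{i\in I}\operatorname{clip}_C(\delta_i)+z,\qquad w_m^{t+1}=w_m^t-\eta\Delta u .$$

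Inactive blocks do not move. The indices $m,t$ are suppressed on $I,\tilde w_i,u,z,\delta_i,\Delta$.

The analysis in [1] uses the denominator $2\lambda$, while its pseudocode uses $\lambda$. The latter is the update above with parameters $(2\eta,C/2,\sigma_{dp}/2)$. Our theorems allow a factor $2$ in the step size so that both versions are covered.

## V. Convergence Analysis

The assumptions are those of [1].

**Assumption 1 (Losses).** $F$ is bounded below, and each $f_i$ is $\ell$-Lipschitz and $L$-smooth.

**Assumption 2 (Variance and delay).** For all $w$, $\frac1D\sum_i\|\nabla f_i(w)-\nabla F(w)\|^2\le\sigma_s^2$. Every block of every stale point is at most $\tau$ rounds old.

**Assumption 3 (Participation).** $S_t$ is independent of the past, and $\mathbb P(m\in S_t)=q_m>0$.

Put $q_*=\min_mq_m$ and $Q=\sum_mq_m$, so that $Q=2$ in Algorithm 1 of [1]. Also put
$$G_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(w^t)\|^2,\qquad \mathcal F=\mathbb E[F(w^0)-F(w^T)],\qquad \sigma^2=\frac{\sigma_s^2}B+\sigma_{dp}^2 .$$

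### A. Convergence Guarantee and Discussion

Theorem V.4 of [1] asserts that
$$G_T\le O\left(\mathcal F\sqrt{\frac{d_*}T}+\frac{d_*}T+\sigma^2\sqrt{\frac{d_*}T}+\frac{C^2}{(e^{C^2}-1)B}\sqrt{\frac{d_*}T}\right) \tag{4}$$
whenever
$$\begin{gathered}\eta\le\min\Big\{\frac1{\sqrt{Td_*}},\ \frac{B}{4L(B+8d_0)+8\gamma_1(2d_m+B)}\Big\},\qquad \lambda\le\frac1{Ld\sqrt T},\\ C\ge\max\Big\{0,\ \tfrac12L\lambda d-\ell\sqrt{8\log(2\sqrt{2\pi})}\Big\}.\end{gathered} \tag{5}$$
Here $\gamma_1$ is a Lyapunov weight, which is zero when $\tau=0$. The coefficients hidden in (4) suppress $L,\ell,\tau$ and the participation probabilities. We prove the following corrected form.

**Theorem 2.** *Let Assumptions 1–3 hold. Let $T\ge1$, $C>0$, $0<\eta\le2/\sqrt{Td_*}$ and $0<\lambda\le1/(Ld_*\sqrt T)$. Then*
$$G_T\le\frac{2\mathcal F}{(1-\theta)q_*\,\eta T}+\frac{K}{(1-\theta)^2q_*}\left(\frac{d_*}T+\sigma^2\sqrt{\frac{d_*}T}+\theta^2\sigma_s^2\right), \tag{6}$$
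*where $K$ depends only on $L,\ell,\tau$ and $Q$.*

**Discussion.** All positive parameters allowed by (5) are covered. The bound differs from (4) in two terms, and neither can be kept as printed.

The first term has the order shown in (4) when $\eta=1/\sqrt{Td_*}$, which is the value chosen in the proof in [1]. It must depend on $\eta$ in general. Indeed, for fixed $T$ and $\eta\to0$, we have $\mathcal F\to0$ while $G_T\to\|\nabla F(w^0)\|^2$.

The last term is at most $4\sigma_s^2e^{-C^2/(2\ell^2)}$, but does not decay with $T$. Theorem 5 shows that such a floor is unavoidable.

The factor $1/(1-\theta)$ has a counterpart $1/(1-\Xi)$ hidden in (4), where $\Xi$ bounds the clipping probability. The proof in [1] needs $\Xi<1$, which forces $C>3\ell$. Our factor is at most $2$ already for $C\ge\ell$.

**Corollary 3.** *In Theorem 2, take $\eta=1/\sqrt{Td_*}$. Then (4) holds, even without its last term, in each of the following cases:*

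- *(a) $C\ge\ell\min\big\{\sqrt{d_*},\sqrt{2\log(e+T/d_*)}\big\}$;*
- *(b) $\sigma_{dp}=2C\sqrt T/(D\mu)$, the calibration of [1] for privacy level $\mu$, and $C\ge2\ell\sqrt{\log(e+D\mu)}$;*
- *(c) $\sigma_s=0$ and $C\ge\ell$.*

**Discussion.** The threshold in (b) does not depend on $T$. Suppose there that $D\mu\ge C\sqrt{d_*}$, and choose $T=\lceil(D\mu/C)^2\rceil$. Then $\sigma_{dp}^2\le8$, so $G_T=O(C\sqrt{d_*}/(D\mu))$, with a constant that also depends on $F(w^0)-\inf F$. For the smallest $C$ in (b), this is the privacy–utility rate of [1, Cor. V.5] up to a factor $\sqrt{\log(e+D\mu)}$. We take the calibration as given and do not examine the privacy accounting.

### B. Proof of Theoretical Results

**Proof of Theorem 2.** Fix a round $t$ and a party $m$. Write $\mathbb E_m=\mathbb E[\,\cdot\mid m\in S_t]$ and $\|X\|_{L^2}=(\mathbb E_mX^2)^{1/2}$. By Assumption 3, $\mathbb E_m$ agrees with $\mathbb E$ on quantities determined before round $t$. We apply (2) and (3) conditionally, to vectors fixed before $u$ is drawn. Define
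$$y=\Delta-z,\qquad s=\langle\nabla_mF(w^t),u\rangle,\qquad s_i=\langle\nabla_mf_i(w^t),u\rangle,\qquad g=\|s\|_{L^2}.$$
By (2), $g^2=\mathbb E\|\nabla_mF(w^t)\|^2$.

*Step 1: the steps are short.* By smoothness,
$$|\delta_i-\langle\nabla_mf_i(\tilde w_i),u\rangle|\le L\lambda d_m/2\le1/\sqrt T. \tag{7}$$
With (1) and (2), this gives $\|y\|_{L^2}\le\Lambda:=\ell+1$. Hence in every round
$$\mathbb E\|w^{t+1}-w^t\|^2=\eta^2\sum_mq_md_m\,\mathbb E_m\Delta^2\le v^2:=Q\eta^2d_*(\Lambda^2+\sigma_{dp}^2).$$
The vector $w^t-\tilde w_i$ is a sum of coordinate projections of the last $\min\{t,\tau\}$ steps. Its norm is at most their total length, so
$$\mathbb E_m\|w^t-\tilde w_i\|^2\le\tau^2v^2. \tag{8}$$

*Step 2: the message is close to the directional derivative.* Write $y=s+\nu+e$, where
$$\nu=\frac1B\sum_{i\in I}(s_i-s),\qquad e=\frac1B\sum_{i\in I}\big(\operatorname{clip}_C(\delta_i)-s_i\big).$$
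The sampling error $\nu$ has mean zero given $(w^t,u)$, and $\mathbb E_m\nu^2\le\sigma_s^2/B$ by (2).

By (7), (2) and (8), $\|\delta_i-s_i\|_{L^2}\le1/\sqrt T+L\tau v$. Each entry $i$ of the batch is uniform, so $\mathbb E_m\|\nabla_mf_i(w^t)\|^2\le g^2+\sigma_s^2$. Thus (3) gives $\|(|s_i|-C)_+\|_{L^2}\le\theta(g+\sigma_s)$. By (1),
$$\|e\|_{L^2}\le\theta g+\varepsilon,\qquad\varepsilon:=1/\sqrt T+L\tau v+\theta\sigma_s. \tag{9}$$

*Step 3: descent.* Put $\kappa=L\eta d_*$ and $p=1-\theta$. Since $F$ is $L$-smooth and the blocks are orthogonal,
$$\mathbb E[F(w^t)-F(w^{t+1})]\ge\eta\sum_mq_m\,\mathbb E_m\Big[s\Delta-\frac\kappa2\Delta^2\Big]. \tag{10}$$
Note that $y^2\le2y(y-\nu)+\nu^2$, because the difference is $(y-\nu)^2$. Since $y-\nu=s+e$, Cauchy–Schwarz and (9) give
$$\mathbb E_m[s\Delta]=g^2+\mathbb E_m[se]\ge pg^2-\varepsilon g,\qquad \mathbb E_m\Delta^2\le2\Lambda(2g+\varepsilon)+\sigma^2 .$$
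Let $b=\varepsilon+2\kappa\Lambda$. Using $bg\le pg^2/2+b^2/(2p)$ and $\kappa\Lambda\varepsilon\le b^2/8$, we obtain
$$\mathbb E_m\Big[s\Delta-\frac\kappa2\Delta^2\Big]\ge pg^2-bg-\kappa\Lambda\varepsilon-\frac{\kappa\sigma^2}2\ge\frac p2g^2-\frac{b^2}p-\frac{\kappa\sigma^2}2 .$$
Insert this in (10) and sum over $t$:
$$G_T\le\frac{2\mathcal F}{pq_*\eta T}+\frac{Q\kappa\sigma^2}{pq_*}+\frac{2Qb^2}{p^2q_*}. \tag{11}$$
Finally, the bound on $\eta$ gives $\kappa\le2L\sqrt{d_*/T}$ and
$$\frac{b^2}4\le\frac{1+4QL^2\tau^2(\Lambda^2+\sigma_{dp}^2)+16L^2\Lambda^2d_*}{T}+\theta^2\sigma_s^2 .$$
Since $\sigma_{dp}^2/T\le\sigma^2\sqrt{d_*/T}$, this proves (6). ∎

The crude bound of Step 1 introduces powers of $\ell$ and $\tau$. As (11) shows, they multiply only terms that decay as $1/T$. This is why no Lyapunov function is needed.

**Proof of Corollary 3.** In each case $C\ge\ell$, so $\theta\le\frac12$. We may assume $\sigma_s\le\ell$, because the variance in Assumption 2 never exceeds $\ell^2$. By Lemma 1, the floor $\theta^2\sigma_s^2$ is at most $4\ell^2d_*/T$ in case (a). It is at most $4\ell^2/(D\mu)^2\le\sigma_{dp}^2/T$ in case (b), and zero in case (c). The other terms of (6) absorb it. ∎

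**Remark 4 (Other server updates).** The proof in [1] gives the server the same update as the devices, as we do. Its text also permits a plain ZO step or an SGD step. The first is covered because the identity map satisfies (1), and we used only an upper bound on the variance of $z$. For the second, also read $\langle a,u\rangle$ as the vector $a$ in block $0$, and products as inner products. Then $\delta_i=\nabla_0f_i(\tilde w_i)$, there is no Taylor or clipping error, and (8)–(11) hold unchanged.

## VI. Clipping Analysis

We now show that the error floor is real. The data are chosen so that the clipped contributions cancel in expectation, while the true gradients do not.

**Theorem 5.** *Let $C>0$, and let $n\ge\max\{8,18C^2\}$ be an integer. There is an instance of Assumptions 1–3 with*
$$M=d_0=1,\quad d_1=n,\quad\ell=L=\sigma_s=q_*=1,\quad\tau=0,\quad F(w^0)-\inf F\le2,$$
*such that for all $T,B\ge1$, $\sigma_{dp}\le1$, $\eta\le2/\sqrt{Tn}$ and $\lambda\le1/(n\sqrt T)$,*
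$$G_T\ge\frac{C^6e^{-18C^2}}{128}.$$

*Proof.* Let $U=U_1$ and $\psi(a)=\mathbb E[\operatorname{clip}_C(aU)\,U]$. The function $\psi$ is odd by the symmetry of $U$. It is $1$-Lipschitz, and $\psi(1)>0$. Moreover,
$$\gamma:=2\psi(\tfrac12)-\psi(1)=\mathbb E\big[(\operatorname{clip}_{2C}(U)-\operatorname{clip}_C(U))\,U\big]\ge2C^2\,\mathbb P(U\ge2C),$$
since the integrand is nonnegative everywhere and at least $2C^2$ when $U\ge2C$.

The density of $U$ is $\rho(x)=\rho(0)(1-x^2/n)_+^{(n-3)/2}$. Chebyshev's inequality gives $\frac34\le\mathbb P(|U|\le2)\le4\rho(0)$. On $[2C,3C]$ we have $x^2/n\le\frac12$, and so $\rho(x)\ge\frac3{16}e^{-x^2}$. Therefore
$$\gamma\ge\tfrac38C^3e^{-9C^2}.$$
By continuity there is $\alpha\in(0,\frac12)$ with $2\psi(\alpha)=\psi(1)$. Since $\psi$ is $1$-Lipschitz, $1-2\alpha\ge\gamma$.

Let the device's embedding be the first coordinate $x$ of $w_1$. Take three records with labels $(a_1,a_2,a_3)=(1,-\alpha,-\alpha)$ and losses
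$$f_i(w)=a_iH(x),\qquad H(x)=\int_0^x\min\{1,r_+\}\,dr .$$
For sampling without replacement, repeat the three records equally often, so that $D\ge B$. Each $f_i$ is $1$-Lipschitz and $1$-smooth, and $F=\frac{1-2\alpha}3H\ge0$. Start at $x_0=4$, where $F\le2$.

While $x_t\ge2$, both query points lie in $[1,\infty)$, where $H'=1$. Hence $\delta_i=a_iU$ exactly. The increment $x_{t+1}-x_t=-\eta\Delta U$ then has conditional mean
$$-\frac\eta3\big(\psi(1)-2\psi(\alpha)\big)=0,$$
and conditional second moment at most $\eta^2(\mathbb EU^4+\sigma_{dp}^2)\le4\eta^2\le2/T$.

So $x_t$, stopped on leaving $(2,6)$, is a martingale whose variance at time $T$ is at most $2$. By Chebyshev's inequality, it stays in $(2,6)$ through time $T$ with probability at least $\frac12$. On that event $\|\nabla F(w^t)\|\ge\gamma/3$ for every $t\le T$. Thus $G_T\ge\gamma^2/18\ge C^6e^{-18C^2}/128$. ∎

**Discussion.** Take $\eta=1/\sqrt{Tn}$ and $\lambda=1/(d\sqrt T)$ in this instance. The second step-size bound in (5) is at least $1/36$, and the clipping condition reads $C\ge0$. So (5) holds for all large $T$. The right side of (4) is $O(\sqrt{n/T})$, while $G_T$ stays bounded away from zero. Hence (4) fails for every fixed $C>0$, even if its hidden constants may depend on $C$ and on the instance.

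The same comparison shows how large $C$ must be. Suppose $C\ge\ell=1$ and $T\ge d_*$, and that (4) holds on all instances with fixed hidden constants. Then
$$18C^2\ge\min\big\{d_*,\ \tfrac12\log(T/d_*)-O(1)\big\}.$$
This matches Corollary 3(a) up to a constant factor.

The step that fails in [1] is the appendix identity stating that the clipped estimator has mean $(1-P)\nabla_mF_\lambda$. There $P$ is the clipping probability and $F_\lambda$ is the smoothed objective. The derivation conditions on the clipping event without accounting for the changed law of the direction and the record. At the starting point of our instance, the first coordinate of the mean is zero, while that of $(1-P)\nabla_1F_\lambda$ is positive.

## VII. Conclusion and Future Work

The convergence of DPZV follows from one mean-square estimate on the transmitted scalar, inequality (9), and one descent inequality. The printed guarantee omits a clipping bias, and it becomes correct once the threshold is of order $\ell\min\{\sqrt{d_*},\sqrt{\log(e+T/d_*)}\}$. We have not determined the sharp constant in the exponent of the error floor, or its sharp dependence on $\sigma_s$.
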